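# MPCC: a direct proof of the characterization of strongly stable weakly nondegenerate S-stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günzel, Hernández Escobar and Rückmann characterized the strong stability of weakly nondegenerate S-stationary points of mathematical programmes with complementarity constraints (MPCC). We give a short, self-contained proof of their two characterizations. The topological one follows from two explicit perturbations and a compactness argument, without second-order conditions or earlier stability theorems. The algebraic one, which assumes that M-MFCQ holds and MPCC-LICQ fails, then reduces to a theorem of Kojima, which we also prove. Our argument for the necessity of M-MFCQ does not require weak nondegeneracy.

**Keywords.** Complementarity constraints; strong stability; S-stationarity; M-stationarity; Mangasarian–Fromovitz constraint qualification

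## 1. Introduction

The subject of this paper is the mathematical programme with complementarity constraints (MPCC)

$$
\min f(x)\quad\text{s.t.}\quad \min\{r_l(x),s_l(x)\}=0,\quad l\in L, \tag{1}
$$

with $L$ finite and $f,r_l,s_l\in\mathcal C^2(\mathbb R^n,\mathbb R)$. A stationary point is *strongly stable* in the sense of Kojima [1] if it persists, remains locally unique and moves only slightly under small $\mathcal C^2$ perturbations of the data.

Each stationarity concept for (1) has its own notion of strong stability. Under MPCC-LICQ, characterizations are given in [2] for C-stationary points and in [3] for M- and S-stationary points. C-stationary points without MPCC-LICQ are treated in [4]. Günzel, Hernández Escobar and Rückmann [5] dispensed with MPCC-LICQ for *weakly nondegenerate* S-stationary points. Their main result has a topological form [5, Theorem 5.2] and, when M-MFCQ holds and MPCC-LICQ fails, an algebraic form [5, Theorem 5.4].

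Even the topological form rests there on several substantial earlier results. From [6], it uses the necessity of S-MFCQ for S-stationary points, the necessity of M-MFCQ for M-stationary points, and a theorem on Fritz John points. It also uses a bifurcation lemma extracted from Kojima's proofs and a theory of basic Lagrange vectors.

We prove both forms under their original hypotheses. There are three simplifications:

- One argument yields M-MFCQ from the strong stability of either an S- or an M-stationary point. It replaces the three results from [6] and the subsequent passage from S-MFCQ to M-MFCQ. It also removes weak nondegeneracy from [5, Theorem 4.6].
- If the M- and S-Lagrange vectors at a weakly nondegenerate point differ, one linear programme produces an affine perturbation with two S-stationary points. Hence the topological form needs neither Kojima's theory nor basic Lagrange vectors.
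- Kojima's theorem is needed only for the algebraic form, and we prove the required case directly. The only results taken for granted are textbook facts: elementary properties of polyhedra, linear programming duality, the Fritz John condition and the second-order sufficient optimality condition.

Several ingredients come from earlier work. The relaxed problem is that of Scheel and Scholtes [7]. The plan of comparing (1) with it is taken from [5], as is the device of deactivating constraints by adding constants. Section 3 condenses arguments of [5], and the construction in Theorem 4.2 extends [5, Example 4.2]. For standard programmes, the necessity of MFCQ is due to Günzel and Jongen [8]. The link between stability and Fritz John points, which underlies the first step of Theorem 4.1, appears in [6] (see [5, Theorem 2.8]).

Section 2 fixes the notation and proves two cut-off lemmas. Section 3 compares the different Lagrange vectors. Section 4 contains the two perturbation arguments, and Section 5 deduces the characterizations. Kojima's theorem is proved in the Appendix.

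## 2. Preliminaries

Write $F=(r,s)$ and identify Problem (1) with $P=(f,F)$. For each index $i$, let $i'$ be its *partner*, so that $F_i,F_{i'}$ form a complementarity pair. For an index set $D$, put $D'=\{i'\mid i\in D\}$ and let $e_D$ be the indicator vector of $D$.

The problem under consideration is $\bar P=(\bar f,\bar F)$. The point under consideration is feasible for $\bar P$, and after a translation it is $\bar x=0$. The active indices are divided into

$$
E=\{i\mid \bar F_i(0)=0<\bar F_{i'}(0)\},\qquad J=\{i\mid \bar F_i(0)=\bar F_{i'}(0)=0\}.
$$

The *relaxed problem* of $P$ is to minimize $f$ subject to $F_i=0$ for $i\in E$ and $F_i\ge0$ for $i\notin E$.

**Definition 2.1.** Suppose that

$$
\nabla f(x)=DF(x)^\top\theta,\qquad F_i(x)\ge 0,\quad \theta_iF_i(x)=0\quad\text{for all } i.
$$

Then $x$ is *S-, M-* or *R-stationary* for $P$, with *Lagrange vector* $\theta$, if the corresponding condition holds:

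- (S) For all $i$, $F_i(x)F_{i'}(x)=0$, and $\theta_i<0$ implies $F_{i'}(x)>0$.
- (M) For all $i$, $F_i(x)F_{i'}(x)=0$, and $\theta_i<0$ implies $\theta_{i'}=0$.
- (R) $F_i(x)=0$ for $i\in E$, and $\theta_i\ge0$ for $i\notin E$.

Conditions (S) and (M) restate the usual definitions, and (S) implies (M). The R-stationary points are the Karush–Kuhn–Tucker points of the relaxed problem.

Let $B_\delta$ be the closed ball of radius $\delta$ around $0$. Let $\|P\|_\delta$ be the largest absolute value on $B_\delta$ of the components of $P$ and their partial derivatives up to order two. Kojima's definition, in terms of sequences, reads as follows.

**Definition 2.2.** Let $*\in\{\mathrm S,\mathrm M,\mathrm R\}$. The point $0$ is *strongly $*$-stable with radius* $\delta>0$ if, whenever $\|P_k-\bar P\|_\delta\to0$, the problem $P_k$ has exactly one $*$-stationary point in $B_\delta$ for large $k$, and these points tend to $0$. It is *strongly $*$-stable* if this holds for some $\delta$.

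**Lemma 2.3.** *Strong $*$-stability with radius $\delta$ implies strong $*$-stability with every radius $\gamma\in(0,\delta)$.*

*Proof.* Let $\|P_k-\bar P\|_\gamma\to0$. Take a smooth function $\chi$ supported in $B_\gamma$ and equal to $1$ on an open neighbourhood $U$ of $0$. The problems $\bar P+\chi(P_k-\bar P)$ tend to $\bar P$ on $B_\delta$. Hence $P_k$ eventually has exactly one stationary point in $U$, and it tends to $0$.

A stationary point $x_k\in B_\gamma$ of $P_k$ is also stationary for $\bar P+\ell_k$, where $\ell_k$ is the first-order Taylor polynomial of $P_k-\bar P$ at $x_k$. Since $\|\ell_k\|_\delta\to0$, every such sequence $x_k$ tends to $0$. So eventually there is no stationary point in $B_\gamma\setminus U$. ∎

We may therefore work on balls so small that the inactive functions $F_i$, $i\in E'$, stay positive under small perturbations. Their multipliers vanish, and **we delete these components from now on**. The index set becomes $E\cup J$, and for $i\in E$ each of (S), (M), (R) just says $F_i(x)=0$. Lemma 2.3 holds in this notation with the same proof.

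Now $\bar F(0)=0$. Put $A=D\bar F(0)$ and $a_i=\nabla\bar F_i(0)$, and define the closed cone

$$
K=\{\theta\mid \text{for all } j\in J,\ \theta_j<0\text{ implies }\theta_{j'}=0\}.
$$

It contains the Lagrange vectors of all three types, for every problem and point. For $\bar P$ at $0$, the S- and R-Lagrange vectors form the same polyhedron $\mathcal L$, and the M-Lagrange vectors form a set $\mathcal L^{\mathrm M}\supset\mathcal L$:

$$
\mathcal L=\{\theta\mid A^\top\theta=\nabla\bar f(0),\ \theta_J\ge0\},\qquad
\mathcal L^{\mathrm M}=\{\theta\in K\mid A^\top\theta=\nabla\bar f(0)\}.
$$

The constraint qualifications at $0$ exclude nonzero solutions $\alpha$ of $A^\top\alpha=0$:

- *MPCC-LICQ* excludes all of them.
- *M-MFCQ* excludes those in $K$.
- *MFCQ* for the relaxed problem excludes those with $\alpha_J\ge0$.

Each condition implies the next. Under M-MFCQ,

$$
A_k\to A,\quad \theta^k\in K,\quad (A_k^\top\theta^k)\text{ bounded}\quad\Longrightarrow\quad(\theta^k)\text{ bounded}. \tag{2}
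$$

Indeed, if $\|\theta^k\|\to\infty$ along a subsequence, a cluster point of $\theta^k/\|\theta^k\|$ violates M-MFCQ. Under MFCQ, the same holds for sequences with $\theta^k_J\ge0$.

Whenever $0$ is assumed strongly $*$-stable, we fix a radius $\delta$ and an open $\|\cdot\|_\delta$-ball $W$ around $\bar P$ such that each $P\in W$ has exactly one $*$-stationary point $x(P)$ in $B_\delta$. Convergence of problems then refers to $\|\cdot\|_\delta$.

**Lemma 2.4.** *Let $0$ be strongly $*$-stable, and let $P_k$ and $\tilde P_k$ both converge to $P\in W$. If $0$ is $*$-stationary for every $P_k$, then $x(\tilde P_k)\to0$. In particular, $x(P)=0$.*

*Proof.* Given $\gamma>0$, take a smooth $\chi$ supported in $B_\gamma$ and equal to $1$ near $0$. The problem $\chi P_k+(1-\chi)\tilde P_k$ tends to $P$, so it eventually lies in $W$. It has the stationary point $0$. If $\|x(\tilde P_k)\|>\gamma$, then $x(\tilde P_k)$ is a second one, which is impossible for large $k$. For the last assertion, take $\tilde P_k=P$. ∎

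We shall also use an interpolation formula. For a $\mathcal C^2$ mapping $F$ with $F(0)=0$, a vector $v\ne0$ and $t>0$, let

$$
F^t(x)=F(x)-\frac{\langle v,x\rangle}{t\|v\|^2}\,\big[F(tv)-t\,DF(0)v\big]. \tag{3}
$$

Then $F^t(0)=0$ and $F^t(tv)=t\,DF(0)v$, and $F^t-F$ is a linear mapping of norm $O(t)$.

Finally, for a vector $\theta$ put

$$
I(\theta)=E\cup\{j\in J\mid\theta_j\ne0\},\qquad T(\theta)=\{a_i\mid i\in I(\theta)\}^\perp,
$$

$$
Q(\theta)=D^2\bar f(0)-\sum_i\theta_iD^2\bar F_i(0).
$$

The second-order condition of interest is

$$
\langle v,Q(\theta)v\rangle>0\quad\text{for all } v\in T(\theta)\setminus\{0\}. \tag{4}
$$

The next result is proved in the Appendix and is used only for Theorem 5.2.

**Theorem 2.5** (Kojima [1, Theorem 7.2]). *Assume that $\mathcal L\neq\emptyset$, that MFCQ holds and that MPCC-LICQ fails. Then $0$ is strongly R-stable if and only if (4) holds for every $\theta$ in the set $\operatorname{ext}\mathcal L$ of vertices of $\mathcal L$.*

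## 3. Weak nondegeneracy and basic Lagrange vectors

**Definition 3.1** ([5]). The point $0$ is a *weakly nondegenerate S-stationary point* if $\mathcal L\ne\emptyset$ and $\theta_j+\theta_{j'}>0$ for all $\theta\in\mathcal L$ and $j\in J$.

A vector $\theta\in\mathcal L^{\mathrm M}$ is *basic* if no other $\beta\in\mathcal L^{\mathrm M}$ satisfies $I(\beta)\subset I(\theta)$. The set of basic vectors is denoted by $\mathcal L^{\mathrm b}$.

The first lemma merges Lemmas 4.1 and 5.1 of [5].

**Lemma 3.2.** *Let $0$ be a weakly nondegenerate S-stationary point. If M-MFCQ holds and $\mathcal L^{\mathrm M}=\mathcal L$, then strong S-, M- and R-stability of $0$ are equivalent.*

*Proof.* By Lemma 2.3, it suffices to show that, for all small $\delta$, the three kinds of stationary points in $B_\delta$ coincide whenever $\|P-\bar P\|_\delta\le\delta$. Otherwise there are $\delta_k\to0$, problems $P_k=(f_k,F_k)$ with $\|P_k-\bar P\|_{\delta_k}\le\delta_k$, and points $x_k\in B_{\delta_k}$ that are stationary in one sense but not in all three. Let $\theta^k\in K$ be corresponding Lagrange vectors.

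By (2), a subsequence of $\theta^k$ converges to an element of $\mathcal L^{\mathrm M}=\mathcal L$. By weak nondegeneracy, for large $k$ in this subsequence each pair in $J$ contains an index $j$ with $\theta^k_j>0$. Then $F_{k,j}(x_k)=0$, and $\theta^k_{j'}\ge0$ because $\theta^k\in K$. Thus (S), (M) and (R) all hold, a contradiction. ∎

The second lemma corresponds to Corollary 3.11 and Lemma 3.14 of [5]. It serves only to rephrase the algebraic characterization.

**Lemma 3.3.** *Let $0$ be a weakly nondegenerate S-stationary point at which M-MFCQ holds. The following are equivalent:*

(a) $\mathcal L^{\mathrm M}=\mathcal L$.

(b) $\mathcal L^{\mathrm b}=\operatorname{ext}\mathcal L$.

(c) $\mathcal L^{\mathrm b}\subset\mathcal L$.

*Proof.* For $\theta\in\mathcal L$, the smallest face of $\mathcal L$ containing $\theta$ is $\{\beta\in\mathcal L\mid I(\beta)\subset I(\theta)\}$. Hence (a) implies (b). Clearly (b) implies (c).

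Suppose that (a) fails, so that $\theta_j<0=\theta_{j'}$ for some $\theta\in\mathcal L^{\mathrm M}$ and $j\in J$. The polyhedron

$$
\{\beta\mid A^\top\beta=\nabla\bar f(0),\ \beta_i\in\mathbb R_+\theta_i\text{ for } i\in J\}\subset\mathcal L^{\mathrm M}
$$

contains $\theta$ and is bounded by (2), so it has a vertex $\beta$. The vectors $a_i$, $i\in I(\beta)$, are linearly independent, since otherwise $\beta$ could be moved in both directions along a dependence. Hence $\beta$ is basic. Since $\beta_j\le0=\beta_{j'}$, weak nondegeneracy gives $\beta\notin\mathcal L$. So (c) fails. ∎

## 4. Two necessary conditions for strong stability

The first condition does not require weak nondegeneracy.

**Theorem 4.1.** *If $0$ is strongly S-stable or strongly M-stable, then M-MFCQ holds.*

*Proof.* Let $W$ and $x(\cdot)$ refer to the type of stability assumed, and recall that S-stationary points are M-stationary.

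Suppose that $A^\top\alpha=0$ for a unit vector $\alpha\in K$. On each pair in $J$, either both components of $\alpha$ are positive or at least one vanishes. From each pair of the latter kind, select one index at which $\alpha$ vanishes. Let $D$ be the set of selected indices. Fix $\varepsilon>0$ so small that $G=\bar F+\varepsilon e_D$ satisfies $(\bar f,G)\in W$. We reach two opposite conclusions.

*Step 1: the vectors $a_i$, $i\notin D$, span $\mathbb R^n$.* Let $f$ be any function with $(f,G)\in W$. For $t>0$, the point $0$ is S-stationary for

$$
\big(f,\ G+t\langle\nabla f(0),\cdot\,\rangle\,\alpha\big)
$$

with Lagrange vector $\alpha/t$. Indeed, the gradient equation follows from $A^\top\alpha=0$ and $\|\alpha\|=1$. Moreover, $G(0)=\varepsilon e_D$, the vector $\alpha$ vanishes on $D$, and $\alpha_j<0$ with $j\in J$ implies $j'\in D$.

Letting $t\downarrow0$, Lemma 2.4 gives $x(f,G)=0$. The constraints in $D$ are inactive at $0$, so $\nabla f(0)\in\operatorname{span}\{a_i\mid i\notin D\}$. The claim follows because $\nabla f(0)$ can be any vector near $\nabla\bar f(0)$.

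*Step 2: these vectors do not span $\mathbb R^n$.* For small $t>0$, let

$$
x_t=x(\bar f,G-t\alpha),\qquad y=G(x_t)-t\alpha .
$$

Since $x(\bar f,G)=0$, Lemma 2.4 gives $x_t\to0$ as $t\downarrow0$. Thus $y_i>0$ on $D$ for small $t$, and feasibility forces $y_i=0$ on $E\cup D'$. At every index outside $E\cup D\cup D'$ we have $y_i\ge0$ and $\alpha_i>0$. Therefore all terms on the left of

$$
t+\sum_i\alpha_iy_i=\langle\alpha,\bar F(x_t)\rangle=O(\|x_t\|^2)
$$

are nonnegative. The estimate on the right uses $\bar F(0)=0$ and $A^\top\alpha=0$.

It follows that $x_t\ne0$, and that $t$ and all $y_i$, $i\notin D$, are $O(\|x_t\|^2)$. For $i\notin D$ we have $\bar F_i(x_t)=y_i+t\alpha_i$, and so $\langle a_i,x_t\rangle=O(\|x_t\|^2)$. Any cluster point of $x_t/\|x_t\|$ is thus a unit vector orthogonal to all $a_i$, $i\notin D$. ∎

**Theorem 4.2.** *Let $0$ be a weakly nondegenerate S-stationary point. If it is strongly S-stable or strongly M-stable, then $\mathcal L^{\mathrm M}=\mathcal L$.*

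*Proof.* Suppose that $\theta\in\mathcal L^{\mathrm M}\setminus\mathcal L$. Put $N=\{j\in J\mid\theta_j<0\}\neq\emptyset$ and $D=N'$. Then $\theta$ vanishes on $D$, and $D$ contains at most one index of each pair.

*Step 1: a linear programme.* No $\lambda\in\mathcal L$ vanishes on all of $D$. Otherwise, move along the segment from $\lambda$ to $\theta$, and let $\mu$ be its last point in $\mathcal L$. Then $\mu_j=0$ for some $j\in N$, and $\mu_{j'}=0$ because $j'\in D$. This contradicts weak nondegeneracy.

The function $\langle e_D,\cdot\rangle$ is nonnegative on $\mathcal L$, so it has a minimizer $\lambda\in\mathcal L$. By linear programming duality, there is $v\in\mathbb R^n$ such that $c=e_D+Av$ satisfies

$$
c_E=0,\qquad c_J\ge0,\qquad \lambda_ic_i=0\quad\text{for all } i. \tag{5}
$$

Choose $p\in D$ with $\lambda_p>0$. Then $\langle a_p,v\rangle=-1$, so $v\ne0$.

*Step 2: two stationary points.* With $\bar F^t$ as in (3), let $G=\bar F^t+te_D$. Then $G(0)=te_D$ and $G(tv)=tc$. The residuals

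$$
w_0=\nabla\bar f(0)-DG(0)^\top\theta,\qquad w_1=\nabla\bar f(tv)-DG(tv)^\top\lambda
$$

are $O(t)$. Define $P_t=(f,F)$ by

$$
f(x)=\bar f(x)-\langle w_0,x\rangle,\qquad
F(x)=G(x)+\frac{\langle w_1-w_0,\,x-tv\rangle}{\lambda_p}\,e_{\{p\}}.
$$

Then $P_t\to\bar P$ as $t\downarrow0$. Since $\theta_p=0$, we get

$$
\nabla f(0)=DF(0)^\top\theta,\qquad \nabla f(tv)=DF(tv)^\top\lambda .
$$

The vector $F(0)$ agrees with $te_D$, except that $F_p(0)=t+O(t^2)$. For small $t$ it is therefore positive on $D$ and zero elsewhere. Hence $0$ is S-stationary for $P_t$ with Lagrange vector $\theta$.

Next, $F(tv)=tc$. By weak nondegeneracy, each pair in $J$ has an index $j$ with $\lambda_j>0$, and then $c_j=0$. Together with (5), this shows that $tv$ is S-stationary for $P_t$ with Lagrange vector $\lambda$.

The distinct points $0$ and $tv$ are also M-stationary. Letting $t\downarrow0$ contradicts either stability assumption. ∎

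## 5. The characterizations

We first obtain the topological characterization.

**Theorem 5.1** ([5, Theorem 5.2]). *Let $0$ be a weakly nondegenerate S-stationary point of $\bar P$. The following are equivalent:*

(i) *$0$ is strongly S-stable.*

(ii) *$0$ is strongly M-stable.*

(iii) *$0$ is strongly R-stable, $\mathcal L^{\mathrm M}=\mathcal L$, and M-MFCQ holds.*

*Proof.* Each condition implies M-MFCQ and $\mathcal L^{\mathrm M}=\mathcal L$. For (i) and (ii), this is the content of Theorems 4.1 and 4.2. Given these two properties, the three kinds of strong stability are equivalent by Lemma 3.2. ∎

The algebraic characterization follows.

**Theorem 5.2** ([5, Theorem 5.4]). *Let $0$ be a weakly nondegenerate S-stationary point of $\bar P$ at which M-MFCQ holds and MPCC-LICQ fails. The following are equivalent:*

(i) *$0$ is strongly S-stable.*

(ii) *$0$ is strongly M-stable.*

(iii) *$\mathcal L^{\mathrm M}=\mathcal L$, and (4) holds for every $\theta\in\operatorname{ext}\mathcal L$.*

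(iv) *$\mathcal L^{\mathrm b}\subset\mathcal L$, and (4) holds for every $\theta\in\operatorname{ext}\mathcal L$.*

(v) *Every $\theta\in\mathcal L^{\mathrm b}$ satisfies $\theta_J\ge0$ and (4).*

*Proof.* Since M-MFCQ implies MFCQ, Theorems 5.1 and 2.5 give the equivalence of (i), (ii) and (iii). The sign condition in (v) says that $\mathcal L^{\mathrm b}\subset\mathcal L$. Hence (iii), (iv) and (v) are equivalent by Lemma 3.3. ∎

## Appendix. Proof of Theorem 2.5

Here "stationary" means R-stationary. System (6) below is of the kind that occurs in injectivity criteria for the Karush–Kuhn–Tucker equations; compare Klatte and Kummer [9]. The existence argument follows the classical pattern that strict local minimizers persist under MFCQ; compare Robinson [10]. No result of these papers is used.

### Necessity

Let $0$ be strongly R-stable, and suppose that (4) fails at a vertex $\theta$ of $\mathcal L$. Write $I,T,Q$ for $I(\theta),T(\theta),Q(\theta)$. Since $\theta$ is a vertex, the vectors $a_i$, $i\in I$, are linearly independent.

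*Step 1: a linear system.* We find a problem $(\bar f,F)\in W$, where $F-\bar F$ is linear and its components in $I$ are zero, together with a unit vector $v$ and a vector $\eta$, such that $z=DF(0)v$ satisfies

$$
Qv=DF(0)^\top\eta,\qquad z_I=0,\qquad \eta_iz_i\le0\quad\text{for all } i. \tag{6}
$$

For $\tau\ge0$, let $m(\tau)$ be the minimum of $\langle v,Qv\rangle+\tau\|Av\|^2$ over unit vectors $v\in T$. This function is continuous, and $m(0)\le0$.

Suppose first that $m(\tau)=0$ for some $\tau$. A minimizer $v$ then satisfies

$$
Qv+\tau A^\top Av\in T^\perp=\operatorname{span}\{a_i\mid i\in I\}.
$$

So (6) holds with $F=\bar F$, with $\eta_i=-\tau z_i$ for $i\notin I$, and with suitable $\eta_I$.

Otherwise $m(\tau)<0$ for all $\tau$. A cluster point $v$ of minimizers as $\tau\to\infty$ satisfies $Av=0$ and $\langle v,Qv\rangle\le0$. Since MPCC-LICQ fails while the $a_i$, $i\in I$, are independent, there are $\alpha$ and $p\notin I$ with $A^\top\alpha=0$ and $\alpha_p=1$. For a small fixed $\varepsilon>0$, take

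$$
F(x)=\bar F(x)+\varepsilon\langle Qv,x\rangle e_{\{p\}},\qquad \eta=\alpha/\varepsilon .
$$

Then $DF(0)^\top\eta=Qv$ and $z=\varepsilon\langle v,Qv\rangle e_{\{p\}}$, so (6) holds again.

In both cases, $\theta$ remains a Lagrange vector of $(\bar f,F)$ at $0$, and the Hessian of the Lagrange function is still $Q$.

*Step 2: two stationary points.* Write $z=z^+-z^-$ and $\eta=\eta^+-\eta^-$ for the decompositions into positive and negative parts. With $F^t$ as in (3), put

$$
G=F^t+tz^-,\qquad \theta^0=\theta+t\eta^-,\qquad\theta^1=\theta+t\eta^+ .
$$

Then $G(0)=tz^-$ and $G(tv)=tz^+$. By (6), the pairs $(0,\theta^0)$ and $(tv,\theta^1)$ satisfy all stationarity conditions for $(\bar f,G)$, except possibly the gradient equation. Let

$$
w_0=\nabla\bar f(0)-DG(0)^\top\theta^0,\qquad w_1=\nabla\bar f(tv)-DG(tv)^\top\theta^1 .
$$

Since $DG-DF$ is a constant matrix of size $O(t)$, we have $w_0=O(t)$ and

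$$
u:=\frac{w_1-w_0}{t}=Qv-DF(0)^\top\eta+o(1)=o(1).
$$

The quadratic function

$$
q(x)=\langle w_0,x\rangle+\langle u,x\rangle\langle v,x\rangle-\tfrac12\langle u,v\rangle\langle v,x\rangle^2
$$

satisfies $\nabla q(0)=w_0$ and $\nabla q(tv)=w_1$. So $0$ and $tv$ are both stationary for $(\bar f-q,G)$. This problem tends to $(\bar f,F)\in W$ as $t\downarrow0$, a contradiction.

### Sufficiency

By MFCQ, $\mathcal L$ is a polytope. Each $\lambda\in\mathcal L$ is a convex combination of vertices $\theta$ with $I(\theta)\subset I(\lambda)$, and hence with $T(\lambda)\subset T(\theta)$. Since $Q(\cdot)$ is affine, (4) holds on all of $\mathcal L$.

*Uniqueness.* We claim that, for all small $\delta$, a problem with $\|P-\bar P\|_\delta\le\delta$ has at most one stationary point in $B_\delta$. Otherwise there are $\delta_k\to0$ and such problems $(f_k,F_k)$ with stationary points $x_k\ne y_k$ in $B_{\delta_k}$. Let $\lambda^k,\mu^k$ be their Lagrange vectors, and put $t_k=\|y_k-x_k\|$. By the MFCQ version of (2), we may assume that

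$$
\lambda^k\to\lambda\in\mathcal L,\qquad\mu^k\to\mu\in\mathcal L,\qquad (y_k-x_k)/t_k\to v .
$$

Expand $f_k-\langle\lambda^k,F_k\rangle$ at its critical point $x_k$ and evaluate at $y_k$. Expand $f_k-\langle\mu^k,F_k\rangle$ at $y_k$ and evaluate at $x_k$. Adding the two expansions gives

$$
-\langle\lambda^k,F_k(y_k)\rangle-\langle\mu^k,F_k(x_k)\rangle
=\tfrac12t_k^2\,\langle v,(Q(\lambda)+Q(\mu))v\rangle+o(t_k^2).
$$

All products $\lambda^k_iF_{k,i}(y_k)$ and $\mu_i^kF_{k,i}(x_k)$ are nonnegative. Hence each is $O(t_k^2)$, and

$$
\langle v,(Q(\lambda)+Q(\mu))v\rangle\le0 . \tag{7}
$$

For $i\in I(\lambda)$ we thus have $F_{k,i}(x_k)=0$ and $F_{k,i}(y_k)=O(t_k^2)$. Dividing the difference by $t_k$ and passing to the limit yields $\langle a_i,v\rangle=0$. So $v\in T(\lambda)$, and by symmetry $v\in T(\mu)$. Now (7) contradicts (4).

*Existence.* Fix $\lambda\in\mathcal L$. The space $T(\lambda)$ contains every critical direction, that is, every $v$ with $(Av)_E=0$, $(Av)_J\ge0$ and $\langle\nabla\bar f(0),v\rangle\le0$. So $Q(\lambda)$ is positive on all nonzero critical directions, which is the second-order sufficient condition for a strict local minimum. Hence, for small $\delta$, the point $0$ is the only minimizer of the relaxed problem of $\bar P$ restricted to $B_\delta$.

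Let $P_k=(f_k,F_k)$ satisfy $\|P_k-\bar P\|_\delta\to0$. Let $d_k(x)$ be the Euclidean distance from $F_k(x)$ to $\{y\mid y_E=0,\ y_J\ge0\}$. Choose $c_k\to\infty$ with $c_kd_k(0)\to0$, and let $x_k$ minimize $f_k+c_kd_k$ on $B_\delta$. Then

$$
f_k(x_k)+c_kd_k(x_k)\le\bar f(0)+o(1).
$$

Every cluster point of $x_k$ is therefore feasible for the relaxed problem of $\bar P$ and has value at most $\bar f(0)$. Hence $x_k\to0$, and $x_k$ is interior to $B_\delta$ for large $k$.

Suppose that such an $x_k$ is not stationary for $P_k$. There are two cases.

- If $d_k(x_k)>0$, then $d_k$ is differentiable at $x_k$, with gradient $-DF_k(x_k)^\top\alpha^k$ for a unit vector $\alpha^k$ with $\alpha^k_J\ge0$. Thus $DF_k(x_k)^\top\alpha^k=\nabla f_k(x_k)/c_k$.
- If $d_k(x_k)=0$, then $x_k$ is a local minimizer of the relaxed problem of $P_k$. As it is not stationary, the Fritz John condition gives a unit vector $\alpha^k$ with $\alpha_J^k\ge0$ and $DF_k(x_k)^\top\alpha^k=0$.

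If this happened for infinitely many $k$, a cluster point of $\alpha^k$ would violate MFCQ. So $x_k$ is stationary for all large $k$. Together with uniqueness, this proves strong R-stability. ∎
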